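# The minimal cost of tracking an Euler flow by the steady Navier-Stokes equations in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity tracking for the steady no-slip Navier-Stokes equations with a distributed $L^2$-control is studied as the viscosity $\nu$ tends to zero. The domain is smooth, the target is a smooth steady Euler flow that slips along the wall, and the admissible set contains a sufficiently large ball of $L^\infty$. In a simply connected planar domain, if the target has no stagnation point on the wall, the minimal cost is of Prandtl's order $\nu^{1/2}$. In three dimensions, for every such domain and target, it is of the smaller order $\nu^{3/5}$, and every optimal flow has a layer of asymptotically constant Reynolds stress. A small vorticity weight $\beta$ adds $\beta^{1/2}$ to both orders. As an application, the Oseen iteration started from rest in a periodic pipe stops at a critical point whose cost exceeds the minimum by an unbounded factor.

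**Key Words.** Incompressible flow, steady state, optimal control, vanishing viscosity, boundary layer, Oseen iteration.

**AMS Subject Classification:** 49J20, 35Q30, 35B25, 76D10, 76D55.

## 1 Introduction

Tracking a velocity field by a distributed force is the model problem of flow control. At a fixed viscosity its steady version is well understood; see Gunzburger, Hou and Svobodny [10] for optimality systems and finite elements, Málek and Roubíček [16] for global optimality with small data, and Fuica and Jork [8] for recent error estimates.

Pošta and Roubíček [17] proposed to solve it through linear-quadratic problems governed by the Oseen equations, an iteration later taken up by Leveque and Pearson [14]. They proved convergence for small data and noted that further smallness makes the limit a global minimizer. Their planar computations broke down beyond a Reynolds number of about 6. This leaves open what one should be looking for when the viscosity is small. How large is the minimal cost, and does a laminar critical point come anywhere near it?

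We study these questions for the problem of [17]:

$$
(\mathcal P)\quad\begin{cases}
\text{Minimize}& J(u,f):=\displaystyle\int_\Omega \frac\alpha2|u-u_d|^2+\frac\beta2|\operatorname{rot}u|^2+\frac12|f|^2\,dx\\[1mm]
\text{subject to}& (u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\\
& u=0\ \text{ on }\Gamma:=\partial\Omega,\qquad f\in\mathcal F_{\rm ad},
\end{cases}
$$

in dimension $n=2$ or $3$. Uniqueness of the state is not assumed. The minimum, denoted by $\mathfrak m$, is taken over all pairs $(u,f)$.

If $\mathfrak m\to0$ along a sequence $\nu\to0$, then $u_d$ is a weak steady Euler flow, as one sees by passing to the limit in the state equation. If this flow is smooth and vanishes on $\Gamma$, a force of size $O(\nu)$ maintains it exactly. The substantial case is therefore a target that slips along the wall. A laminar boundary layer then costs $\nu^{1/2}$. For smooth domains and targets, and a sufficiently large admissible set, we prove

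$$
\mathfrak m\asymp\nu^{1/2}+\beta^{1/2}\quad(n=2),\qquad\qquad \mathfrak m\asymp\nu^{3/5}+\beta^{1/2}\quad(n=3).
$$

In the plane we require $\Omega$ to be simply connected and $u_d$ to have no zero on $\Gamma$. In space there is no further geometric restriction. Neither lower bound assumes any symmetry or ansatz for the flow.

The exponent $3/5$ has a simple origin. A viscous sublayer of thickness $\delta$ carries the stress $\tau=\nu/\delta$. Streamwise rolls can spread this stress over a thickness $D$, at a total cost of about $\delta+\tau^2/D+\tau D$. This is least for $\delta=\nu^{3/5}$ and $D=\nu^{1/5}$. The planar theorem says that no two-dimensional motion, with whatever eddies, separation or concentration, can imitate the rolls.

We know of no published determination of these rates. Work on the inviscid limit concerns a prescribed force; see the survey [15], the layer separation bounds of Vasseur and Yang [21], and the steady layers of Drivas, Iyer and Nguyen [7]. The closest results in spirit are those of Tobasco and Doering [20, 6] and Kumar [13] on optimal wall-to-wall transport of a passive scalar. There the velocity is charged only for its enstrophy, whereas here the whole momentum equation has to hold up to a small $L^2$-residual.

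Several tools are borrowed:

- The estimate of Sect. 2 combines Kato's corrector [11] with the background method of Doering and Constantin [5].
- Sect. 3 tests the equations along closed streamlines, as Batchelor did [2], and uses level lines in the tradition of [9, 1, 12].
- Sect. 4 uses rolls that refine towards the wall, as in Busse [3] and [20], in the regime of Taylor dispersion [18]. Overlapping patches receive non-resonant frequencies, as in convex integration [4].

The planar crossing estimate, and the construction on an arbitrary wall with arbitrary stagnation sets, are the main new ingredients. Sect. 5 returns to the Oseen iteration and treats some targets that are not Euler flows.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $V$ for the solenoidal fields in $W^{1,2}_0$. We put $b(w,u,v):=((w\cdot\nabla)u,v)$, so that $b(w,u,v)=-b(w,v,u)$ if $w$ is solenoidal and tangent to $\Gamma$. Positive constants $c,C$ depend only on $\Omega$, $u_d$ and $\alpha$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

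## 2 The scaling laws and the basic estimates

Our assumptions are as follows.

- **(2.1a)** $\Omega\subset\mathbb R^n$ is a bounded domain with $C^\infty$ boundary, or $\Omega$ is the periodic pipe $\{x_1^2+x_2^2<1\}\times\mathbb R/\mathbb Z$.
- **(2.1b)** $U\in C^\infty(\bar\Omega;\mathbb R^n)$ is solenoidal and tangent to $\Gamma$, and $U_0:=U|_\Gamma\not\equiv0$.
- **(2.1c)** $u_d=U$, and $(U\cdot\nabla)U+\nabla P=0$ for some smooth $P$.
- **(2.1d)** $\alpha>0$, and $\mathcal F_{\rm ad}$ is a closed convex subset of $L^2$ containing all $f$ with $|f|\le R_0$.

Here $R_0=R_0(\Omega,U)$ is the uniform bound of the forces constructed below. The choice $\mathcal F_{\rm ad}=L^2$ is allowed. Minimizers exist by the direct method.

Let $y$ be the distance from $\Gamma$ and $s\in\Gamma$ the nearest point. In a collar $\{y\le y_0\}$ these are coordinates, and $dx=\varrho\,ds\,dy$ with $\varrho=1+O(y)$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For a weak solution $(u,f)$ of the state equation and $0<D\le D_0:=y_0/4$, put

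$$
z:=u-U,\qquad E:=\|z\|^2+\|f\|^2,\qquad d:=\|\nabla u\|=\|\operatorname{rot}u\|,
$$

$$
\Pi_D:=\frac1D\int_\Omega\chi'\Big(\frac yD\Big)(z\cdot\nabla y)(z\cdot U)\,dx.
$$

The function $-D^{-1}\chi'(y/D)$ is a probability density on $[D,2D]$. Thus $\Pi_D$ is the Reynolds stress at a distance of about $D$ from the wall, paired with $U$ and integrated along the wall.

**Theorem 2.1** *Let (2.1) hold with $n=2$. Let $\Omega$ be simply connected, and let $U$ have no zero on $\Gamma$. Then, for all sufficiently small $\nu>0$ and $\beta\ge0$,*
$$\mathfrak m\asymp\nu^{1/2}+\beta^{1/2}.$$

**Theorem 2.2** *Let (2.1) hold with $n=3$. Then, for all sufficiently small $\nu>0$ and $\beta\ge0$,*
$$\mathfrak m\asymp\nu^{3/5}+\beta^{1/2}.$$
*If $\beta\le\nu^{6/5}$, every optimal pair satisfies $\|u-U\|^2\asymp\nu^{3/5}$ and $\nu d^2\asymp\nu^{2/5}$. Moreover, for $0<D\le D_0$,*

$$
\Big|\frac{\Pi_D}{\nu d^2}-1\Big|\lesssim\Big(\frac D{\nu^{1/5}}\Big)^{1/2}+\Big(\frac{\nu^{3/5}}D\Big)^{1/2}.\tag{2.2}
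$$

So the Reynolds stress of every optimal flow is asymptotically constant throughout the range $\nu^{3/5}\ll D\ll\nu^{1/5}$.

We begin with the laminar layer. A vector field $A$ on $\Gamma$, depending on $y$ as a parameter, is identified through the coordinates $(s,y)$ with a field in the collar. Then

$$
\mathcal CA:=\varrho^{-1}\big(\partial_yA-(\operatorname{div}_\Gamma A)\,\partial_y\big)
$$

is solenoidal. Put

$$
K=K_D:=\mathcal C\Big(\chi(2y/y_0)\,U_0\int_0^y\chi(y'/D)\,dy'\Big).
$$

Then $U-K\in V$. For $y\ge2D$, the field $K$ and its derivatives are $O(D)$. For $y\le2D$, both $U\cdot\nabla y$ and $K\cdot\nabla y$ are $O(D)$, and so

$$
|K|+|(U\cdot\nabla)K|+|(K\cdot\nabla)K|+D^2|\nabla^2K|+\big|\nabla K-D^{-1}\chi'(y/D)\,U\otimes\nabla y\big|\lesssim1.\tag{2.3}
$$

If $D\ge\nu^{1/2}$, the flow $U-K$ with pressure $P$ is therefore driven by a force with $|f|\lesssim\mathbf 1_{\{y\le2D\}}+D$. Its cost is $\lesssim D+\beta/D$. Taking $D=\nu^{1/2}+\beta^{1/2}$ gives

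$$
\mathfrak m\lesssim\nu^{1/2}+\beta^{1/2}\qquad(n=2,3).\tag{2.4}
$$

**Lemma 2.3** *Let (2.1a–c) hold. There is $E_0>0$ such that every weak solution with $E\le E_0$ satisfies*

$$
\|z\|\,d\ge c,\tag{2.5}
$$

$$
|\nu d^2-\Pi_D|\lesssim E+(ED)^{1/2}+\nu dD^{-1/2}\qquad(0<D\le D_0).\tag{2.6}
$$

*Proof.* Since $z=-U$ on $\Gamma$, the trace inequality gives $\int_\Gamma|U|^2\lesssim\|z\|(\|z\|+1+d)$. This yields (2.5).

Put $\phi=U-K$. Testing the state equation by $u$ and by $\phi$, we get

$$
\nu d^2=(f,z)+(f,K)+\nu(\nabla u,\nabla\phi)+b(u,u,\phi).
$$

By (2.1c), $b(U,U,\cdot)$ vanishes on solenoidal fields tangent to $\Gamma$. Hence

$$
b(u,u,\phi)=b(U,K,z)-b(z,U,K)-b(z,U,z)+b(z,K,z).
$$

By (2.3), $\|K\|+\|(U\cdot\nabla)K\|\lesssim D^{1/2}$, $\|\nabla\phi\|\lesssim D^{-1/2}$ and $b(z,K,z)=\Pi_D+O(E)$. This proves (2.6). $\square$

**Proposition 2.4** *Let (2.1a–c) hold. After decreasing $E_0$, every weak solution with $E\le E_0$ satisfies*

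$$
\nu d^2\lesssim E^{2/3},\qquad E\ge c\,\nu^{3/5}.
$$

*If $\nu\le1$ and $|u\cdot\nabla y|\le Ly$ in the collar, then $E\ge c_L\nu^{1/2}$.*

*Proof.* We have $|\Pi_D|\lesssim E/D$. So (2.6) and Young's inequality give $\nu d^2\lesssim(ED)^{1/2}+E/D+\nu/D$. Take $D=E^{1/3}$. By (2.5), $\nu d^2\ge c\nu/E$, so the last term can be absorbed. Thus $c\nu/E\le\nu d^2\lesssim E^{2/3}$.

Under the extra hypothesis, $|\Pi_D|\le C_L(ED)^{1/2}$. Hence $c\nu/E\le C_L(E+(ED)^{1/2})+C\nu/D$. Take for $D$ a large multiple of $E$; if this exceeds $D_0$, there is nothing to prove. We obtain $\nu\le C_LE^2$. $\square$

*Proof of Theorems 2.1 and 2.2, using Propositions 3.1 and 4.3.* By (2.4), optimal pairs have $E\le E_0$. Then (2.5) gives $J\gtrsim\|z\|^2+\beta d^2\gtrsim\beta^{1/2}$. Also $J\gtrsim E$. Theorem 2.1 now follows from Proposition 3.1 and (2.4), and the lower bound of Theorem 2.2 from Proposition 2.4.

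The upper bound of Theorem 2.2 is (2.4) if $\beta\ge\nu$. Otherwise it follows from Proposition 4.3 with $\delta=\max(\nu^{3/5},\beta^{1/2})$.

If $\beta\le\nu^{6/5}$, optimal pairs have $E\asymp\nu^{3/5}$. Then $c\nu/E\le\nu d^2\lesssim E^{2/3}$ gives $\nu d^2\asymp\nu^{2/5}$, and (2.5) gives $\|z\|^2\asymp\nu^{3/5}$. Dividing (2.6) by $\nu d^2$ gives (2.2). $\square$

**Remark 2.5** Each domain in the two theorems carries a suitable target. In the plane, take $U=\nabla^\perp\Psi$ with $-\Delta\Psi=1$ and $\Psi|_\Gamma=0$, and use Hopf's lemma. In a bounded domain of $\mathbb R^3$, take an eigenfield of rot that is tangent to $\Gamma$ and has a nonzero eigenvalue [22]. Its trace is nonzero because $\int_\Omega|U|^2=\int_\Gamma|U|^2\,x\cdot\mathbf n$, with $\mathbf n$ the outer normal. In the pipe, take $U=(0,0,1)$.

## 3 The lower bound in two dimensions

The main step is to show that large vorticity cannot connect the wall to the streamlines at flux distance $\nu^{1/2}$ from it. The difficulty is that $E$ does not control the velocity pointwise, so small, very fast eddies may pinch the layer against the wall. We remove the eddies from the stream function, and control what remains through a minimax level of the vorticity.

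**Proposition 3.1** *Let (2.1a,b) hold with $n=2$. Let $\Omega$ be simply connected, and let $U$ have no zero on $\Gamma$. For small $\nu$, every weak solution satisfies $E\ge c\,\nu^{1/2}$.*

*Proof.* Weak solutions belong to $W^{2,2}$ [19]. Approximate $u$ in $W^{2,2}$ by sums of Stokes eigenfunctions, and take as force the Helmholtz projection of $(u\cdot\nabla)u-\nu\Delta u$. This reduces the claim to smooth $u$ and $f$.

Put $\ell=\nu^{1/2}$. We may assume $E\le\ell$. Inequality (2.5), whose proof did not use (2.1c), gives

$$
d^2\ge c/E\ge c/\ell.\tag{3.1}
$$

Write $u=\nabla^\perp\psi$ and $U=\nabla^\perp\Psi$ with $\psi=\Psi=0$ on $\Gamma$. After choosing the orientation and decreasing $y_0$, we have $\partial_y\Psi\ge c$ in the collar. The vorticity $\omega=\Delta\psi$ has $\|\omega\|=d$ and satisfies

$$
u\cdot\nabla\omega=\operatorname{div}(\nu\nabla\omega+\tilde f),\qquad|\tilde f|=|f|.\tag{3.2}
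$$

*Step 1: the stream function without its eddies.* Since $\|\psi-\Psi\|_{W^{1,2}}\lesssim E^{1/2}$, there is $y_1\in(y_0/2,y_0)$ such that $|\psi-\Psi|\lesssim E^{1/2}$ on the curve $\{y=y_1\}$. In particular $\psi>4\ell$ there.

Let $t\in(0,4\ell)$ be a regular value of $\psi$. The set $\{\psi=t\}$ separates the two boundary curves of the annulus $\{y\le y_1\}$, so it contains a closed curve that is not contractible in this annulus. Let $\gamma_t$ be the one nearest to $\Gamma$, and let $\Omega_t$ be the closed annulus between $\Gamma$ and $\gamma_t$. The same separation argument in $\Omega_{t'}$ shows that these annuli increase with $t$. Define

$$
\tilde\psi(x):=\min\big(3\ell,\ \inf\{t:\ x\in\Omega_t\}\big).
$$

Then $\tilde\psi=0$ on $\Gamma$, and $\tilde\psi=\psi=t$ on $\gamma_t$ for $t<3\ell$.

If $\tilde\psi(x)<t<\tilde\psi(x')$ with $t$ regular, every path from $x$ to $x'$ meets $\gamma_t$. By Sard's theorem, $\tilde\psi$ therefore oscillates no more than $\psi$ along any path. So $\tilde\psi$ is Lipschitz. It is also locally constant where $\tilde\psi\ne\psi$. Consequently

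$$
\nabla\tilde\psi=\mathbf 1_{\{\tilde\psi=\psi\}}\nabla\psi,\qquad u\cdot\nabla\tilde\psi=0\quad\text{a.e.}
$$

With $s$ the arc length on $\Gamma$, Stokes' theorem gives $\int_{\Omega_t}\partial_y\psi\,ds\,dy=t|\Gamma|$. Hence $|\Omega_t|\lesssim t+|\Omega_t|^{1/2}\|z\|$, so that $|\Omega_t|\lesssim\ell$ and

$$
\|\nabla\tilde\psi\|^2\le\int_{\{\tilde\psi<3\ell\}}|u|^2\lesssim\ell.\tag{3.3}
$$

Let $C_0=\max|U|$ and $Z=(|\nabla\psi|-C_0)_+^2\,\nabla\psi/|\nabla\psi|$. Then $|\operatorname{div}Z|\lesssim|z||\nabla u|$, and

$$
\int_\Omega(|\nabla\tilde\psi|-C_0)_+^3\le\int_\Omega\nabla\tilde\psi\cdot Z=-\int_\Omega\tilde\psi\operatorname{div}Z\lesssim\ell E^{1/2}d.
$$

Let $\omega_M$ denote the truncation of $\omega$ to $[-M,M]$. By Hölder's inequality and $\int\omega_M^6\le M^4d^2$,

$$
\|\omega_M\nabla\tilde\psi\|^2\lesssim d^2+(\ell^2E)^{1/3}d^{4/3}M^{4/3}.\tag{3.4}
$$

For $\ell\le t\le3\ell$, introduce

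$$
Y(t)^2:=\int_{\{\tilde\psi\ge t\}}|\nabla\omega|^2,\qquad M(t):=\sup_\Sigma\,\min_\Sigma|\omega|,
$$

where $\Sigma$ ranges over all paths from $\Gamma$ to $\{\tilde\psi\ge t\}$. The function $M$ is bounded by $\max|\omega|$. In the next two steps, $0<h\le1$ and $\ell\le t<t+h\ell\le3\ell$.

*Step 2: $M$ controls $Y$.* We claim that

$$
Y(t+h\ell)^2\lesssim(h\ell)^{-2}\big(d^2+\|\omega_{M(t)}\nabla\tilde\psi\|^2\big).\tag{3.5}
$$

Write $M=M(t)$. Let $O$ be the union of those components of $\{|\omega|>M\}\subset\bar\Omega$ that do not meet $\Gamma$. By the definition of $M$, the set $O$ contains $\{|\omega|>M\}\cap\{\tilde\psi\ge t\}$. Testing (3.2) by $(\omega-\omega_M)\mathbf 1_O\in W^{1,2}_0$ gives

$$
\|\nabla\omega\|_{L^2(O)}\le\|f\|/\nu.
$$

Let $\xi=\xi(\tilde\psi)$ rise linearly from $0$ at $t$ to $1$ at $t+h\ell$, and test (3.2) by $\xi^2\omega_M$. The convective term vanishes because $u\cdot\nabla\xi=0$. We obtain

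$$
\nu\|\xi\nabla\omega_M\|^2\le\|f\|\,\|\xi\nabla\omega_M\|+2\big(\nu\|\xi\nabla\omega\|+\|f\|\big)\|\omega_M\nabla\xi\|.
$$

Together these estimates give $\|\xi\nabla\omega\|^2\lesssim\|f\|^2/\nu^2+\|\omega_M\nabla\xi\|^2$. By (3.1), $\|f\|^2/\nu^2\le\ell^{-3}\lesssim d^2/\ell^2$. This proves (3.5).

*Step 3: $Y$ controls $M$.* We claim the crossing estimate

$$
M(t+h\ell)^2\lesssim h^{-4}\big(\ell\,Y(t)^2+d^2/\ell\big).\tag{3.6}
$$

Let $0<m<M(t+h\ell)$. Choose regular values $t_1\in(t+h\ell/4,\,t+h\ell/2)$ and $t_2\in(t+3h\ell/4,\,t+h\ell)$. Let $A$ be the closed annulus between $\gamma_{t_1}$ and $\gamma_{t_2}$; on it, $t_1\le\tilde\psi\le t_2$. There is a smooth simple arc $\Sigma$ crossing $A$ from one boundary curve to the other, on which $|\omega|>m$. We treat the case $\omega>m$, the other being symmetric.

Suppose first that the projection of $\Sigma$ onto $\Gamma$ is longer than $|\Gamma|/2$. Let $\xi(\tilde\psi)$ rise linearly from $0$ at $t$ to $1$ at $t_1$. The function $\xi\omega_m^2$ vanishes on $\Gamma$ and equals $m^2$ on $\Sigma$. Integration along the normals and (3.3) give

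$$
m^2\lesssim\int_\Omega|\nabla(\xi\omega_m^2)|\lesssim d\,Y(t)+\frac{m\,d}{h\ell^{1/2}}.
$$

Hence $m^2$ is bounded by the right-hand side of (3.6).

Otherwise, lift the collar to the strip $\mathbb R\times[0,y_1]$ and fix one lift of $\Sigma$. It divides the lift of $A$ into two parts; let $R$ be one of them. Choose a cutoff $0\le\kappa(s)\le1$ that equals $1$ on the lifted arc, is supported in an interval shorter than $|\Gamma|$, and has $|\kappa'|\le C$. Let $\xi=\xi(\tilde\psi)$ now be the tent function of height $1$ on $[t_1,t_2]$.

The field $\xi u$ is solenoidal and vanishes on $\partial A$. Also $\psi=\tilde\psi$ wherever $\tilde\psi$ is not locally constant. The divergence theorem in $R$, followed by an integration by parts along $\Sigma$, gives

$$
\Big|\int_R\xi\,u\cdot\nabla\kappa\Big|=\Big|\int_\Sigma\xi(\tilde\psi)\,d\psi\Big|=\Big|\int_\Sigma\tilde\psi\,\xi'(\tilde\psi)\,d\tilde\psi\Big|=\frac{t_2-t_1}2\ge\frac{h\ell}8.\tag{3.7}
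$$

Take a smooth $B:\mathbb R\to[0,1]$ with $B=1$ on $(-\infty,m/2]$, $B=0$ on $[m,\infty)$, and $m|B'|+m^2|B''|\le C$. Since $B(\omega)$ vanishes near $\Sigma$, we may test (3.2) by $\kappa\xi B'(\omega)\mathbf 1_R$. This yields

$$
\int_R\xi B(\omega)\,u\cdot\nabla\kappa=\int_R(\nu\nabla\omega+\tilde f)\cdot\nabla\big(\kappa\xi B'(\omega)\big).
$$

We have $0\le1-B(\omega)\le2|\omega|/m$, and the support of $\kappa$ projects injectively into the collar. Put $G=\nu Y(t)+\|f\|$. Comparing the last identity with (3.7) and using (3.3), we find

$$
h\ell\lesssim\frac{d\,\ell^{1/2}}m+\frac G{mh\ell^{1/2}}+\frac{G^2}{\nu m^2}.
$$

Thus $m^2\lesssim h^{-4}(d^2/\ell+G^2/\ell^3)$. By (3.1), $G^2/\ell^3\lesssim\ell Y(t)^2+d^2/\ell$. This proves (3.6).

*Step 4: iteration.* Combine (3.4), (3.5) and (3.6). The power $4/3$ of $M(t)$ is less than $2$, so Young's inequality applies. Using also $d^2\lesssim Ed^4$, we get

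$$
M(t')^2\le\frac14M(t)^2+C\Big(\frac\ell{t'-t}\Big)^{18}\frac{Ed^4}\ell\qquad(\ell\le t<t'\le2\ell).
$$

Iterate along $t_j=\ell(1+2^{-j/18})$, $j\ge0$. Since $M$ is bounded, we obtain $M(2\ell)^2\lesssim Ed^4/\ell$. Then (3.5) and (3.3) give

$$
Y(5\ell/2)^2\lesssim\ell^{-2}\big(d^2+\ell M(2\ell)^2\big)\lesssim Ed^4/\ell^2.\tag{3.8}
$$

*Step 5: the dissipation.* Let $\eta=\eta(\tilde\psi)$ fall linearly from $1$ at $5\ell/2$ to $0$ at $3\ell$. Then $\eta u\in V$ and $b(u,u,\eta u)=0$, so $-\nu(\Delta u,\eta u)=(f,\eta u)$. The field $(1-\eta)U$ vanishes on $\Gamma$. Therefore

$$
\nu d^2=(f,\eta u)-\nu\big(\Delta u,(1-\eta)z\big)+\nu\big(\nabla u,\nabla((1-\eta)U)\big).
$$

Use $|\Delta u|=|\nabla\omega|$, (3.3) and (3.8), and divide by $\nu=\ell^2$:

$$
d^2\lesssim\frac1\ell+\frac E\ell\,d^2+\frac d{\ell^{1/2}}.
$$

Either $E\ge c\ell$, or the middle term can be absorbed and $d^2\lesssim1/\ell$. In the latter case (3.1) gives $E\ge c\ell$ as well. $\square$

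## 4 The upper bound in three dimensions

In this section $n=3$ and only (2.1a,b) is assumed. Let $w=(U\cdot\nabla)U+\nabla P$ be the Helmholtz projection of $(U\cdot\nabla)U$. Under (2.1c), $w=0$.

We first solve a model problem for the streamwise velocity, advected by rolls. Fix $N\in\mathbb N$. For $0<\mu\le1$ and $0\le X\le2$, put

$$
X_0=\mu^{11/16},\qquad t=(X+X_0)^{1/11},\qquad\text{so that}\quad\mu\le t^{16}\le C.
$$

The other variables are the phases $\phi\in(\mathbb R/2\pi\mathbb Z)^N$ and a parameter $\lambda=(\eta,k)\in\mathbb R^N\times\mathbb R^N$ with $\frac12\le|\eta|\le2$ and $\frac12\le|k_j|\le2$. Write $\partial=\sum_jk_j\partial_{\phi_j}$, and let $\langle\cdot\rangle$ be the mean in $\phi$. We say that $F\in S^q$ if, uniformly in $\mu$ and $0\le X\le2$,

$$
|\partial_X^l\,\partial_\phi^j\,\partial_\lambda^iF|\le C_{ijl}\,t^{\,q-11l-4j}\qquad\text{for all }i,j,l.
$$

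**Lemma 4.1** *There are $\Psi\in S^8$, $\Xi\in S^0$ and a function $g\in S^{-5}$ independent of $\phi$, such that $\Theta=g+\partial\Xi$ satisfies*

$$
\big|\Psi_X\,\partial\Theta-\partial\Psi\,\Theta_X-\partial^2\Theta-\mu\Theta_{XX}\big|\le C.\tag{4.1}
$$

*For $X\le X_0$, one has $\Psi=\Xi=0$ and $g_X=-1/\mu$. Where $\eta_j=0$, none of these functions depends on $\phi_j$ or $k_j$.*

*Proof.* Take $\rho\in C_c^\infty(0,\infty)$ with $\rho=1$ on $[1,2\cdot100^N]$. For $i\ge1$, let $j(i)\in\{1,\dots,N\}$ be congruent to $i$ modulo $N$. Define

$$
\Psi=\big(1-\chi(X/X_0)\big)X^{8/11}\sum_{i\ge1}\eta_{j(i)}\,\rho\big(100^iX^{4/11}\big)\cos\big(100^i\phi_{j(i)}\big).
$$

At each $X$ only boundedly many indices contribute, and for these $100^i\asymp t^{-4}$. Hence $\Psi\in S^8$. For every $j$ and $X\in(0,2]$, some $i$ with $j(i)=j$ has $\rho(100^iX^{4/11})=1$. Thus

$$
\kappa:=\mu+\langle\Psi^2\rangle\asymp t^{16},\qquad\kappa^{-1}\in S^{-16}.
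$$

The functions formed below are trigonometric sums in $\phi$. Each frequency vector $\xi$ is a sum of at most $12$ vectors $\pm100^i\mathbf e_{j(i)}$ with $100^i\asymp t^{-4}$. If $\xi\ne0$ and $i$ is the largest index that does not cancel, then

$$
|k\cdot\xi|\ge\tfrac12\,100^i-24\cdot100^{i-1}\ge\tfrac14\,100^i.
$$

So $\partial^{-1}$ is defined on such sums with zero mean, and it maps $S^q$ into $S^{q+4}$. Put

$$
\mathcal AF=\Psi_X\partial F-\partial\Psi\,F_X-\mu F_{XX},\qquad TF=\partial^{-2}\big(\mathcal AF-\langle\mathcal AF\rangle\big).
$$

Then $\mathcal A$ lowers $q$ by at most $7$, and $T$ raises it by $1$.

For $g\in S^{-5}$ independent of $\phi$, set $G=-g_X$ and $\Theta=\sum_{i=0}^{12}T^ig$. Then $Tg=G\,\partial^{-1}\Psi$, and $\Xi:=\partial^{-1}(\Theta-g)\in S^0$. Telescoping gives

$$
(\mathcal A-\partial^2)\Theta=\langle\mathcal A\Theta\rangle+\mathcal AT^{12}g-\langle\mathcal AT^{12}g\rangle.
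$$

The last two terms lie in $S^0$. For the first, integration by parts in $\phi$ gives

$$
\langle\mathcal A\Theta\rangle=\partial_X\big(\langle\Psi\,\partial\Theta\rangle+\mu G\big)=\partial_X(\kappa G+\mathcal RG),\qquad\mathcal RG:=\sum_{i=1}^{11}\big\langle\Psi\,\partial T^i(G\,\partial^{-1}\Psi)\big\rangle.
$$

Here $\mathcal R$ is a linear differential operator in $X$ that raises $q$ by $17$. Choose

$$
G=\sum_{i=0}^{10}(-\kappa^{-1}\mathcal R)^i\kappa^{-1}\in S^{-16},\qquad g=\int_X^2G\,dX'\in S^{-5}.
$$

Then $\kappa G+\mathcal RG-1\in S^{11}$, so $\langle\mathcal A\Theta\rangle\in S^0$. This proves (4.1).

For $X\le X_0$ we have $\Psi=0$, hence $\Xi=0$ and $G=1/\mu$. Finally, each term that involves $\phi_j$ or $k_j$ carries a factor $\eta_j$. $\square$

Next we align the phases with the streamlines on the wall. Let $r=|U_0|$. On $\{r>0\}$ put $e=U_0^\perp/r$, where $\perp$ is the rotation by a right angle in the tangent plane. Call a function on an open subset of $\{r>0\}$ *slow* if its $i$-th derivatives are $O(r^{-i})$ for all $i\ge0$. The fields $e$ and $U_0/r$ are slow, and $U_0\cdot\nabla_\Gamma$ preserves slowness.

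**Lemma 4.2** *There are $N$, open sets $G_1,\dots,G_N\subset\{r>0\}$, and slow functions $\eta_j$ on $\{r>0\}$, supported in $G_j$, with $\sum\eta_j^2=1$. There are also smooth functions $\zeta_j$ on $G_j$ with $\nabla_\Gamma\zeta_j=k_je$, where $k_j$ is slow and $\frac12\le|k_j|\le2$.*

*Proof.* The function $r$ is Lipschitz. For a small fixed $\theta$, take a Whitney cover of $\{r>0\}$ by balls with centres $s_i$ and radii $\theta r(s_i)$, such that each doubled ball meets boundedly many others. Sort the doubled balls into $N$ disjoint families, and let $G_j$ be the union of the $j$-th family. A subordinate partition of unity, normalized in the Euclidean norm, gives the $\eta_j$.

After rescaling a ball by $r(s_i)$, the field $U_0/r(s_i)$ is within $C\theta$ of a constant unit field, and all its derivatives are bounded uniformly in $i$. The flow-box theorem provides a first integral with uniformly bounded derivatives and with gradient of length close to $1$. Scaling back gives $\zeta_j$. $\square$

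**Proposition 4.3** *Let (2.1a,b) hold with $n=3$. For small $\nu$ and every $\delta\in[\nu^{3/5},\nu^{1/2}]$, there is a smooth solution $(u,f)$ of the state equation with*

$$
\|u-U\|^2+\|f-w\|^2\lesssim\delta,\qquad\|\nabla u\|^2\lesssim1/\delta,\qquad|f|\le C.
$$

*On $\Gamma$ it satisfies $\partial_yu=\delta^{-1}(1+O(\nu^{1/80}))\,U_0$.*

*Proof. Step 1: the flow.* Put

$$
\varepsilon=\nu^{1/5},\qquad\ell=\nu^{1/2},\qquad\mu=\varepsilon^3,\qquad a=\varepsilon^4/\delta,\qquad X=(y-\delta)/\varepsilon.
$$

On $Q:=\{\delta\le y\le2\varepsilon\}$ we will repeatedly use

$$
\varepsilon^{3/2}\le t^8\le C,\qquad a\le\varepsilon,\qquad\delta\le\varepsilon a,\qquad\delta\le\ell\le\varepsilon t^8,\qquad y\le\delta+\varepsilon t^{11}.\tag{4.2}
$$

Extend the functions of Lemma 4.1 to $X<0$, with $\Psi=\Xi=0$ and $g$ affine. At the wall, $ag=1+ag(0,\lambda)$, and $ag(0,\lambda)=O(\varepsilon^{1/16})$ together with its $\lambda$-derivatives. Multiply $g$ and $\Xi$ by $\sigma(\lambda):=(1+ag(0,\lambda))^{-1}$, keeping the notation. This preserves (4.1) and the classes $S^q$, and it makes $ag=1-\sigma y/\delta$ for $y\le\delta$.

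With $\lambda(s)=(\eta(s),k(s))$ from Lemma 4.2, write

$$
\hat F(s,y):=F\big(X,\zeta(s)/\ell,\lambda(s)\big).
$$

Outside $G_j$ we set $\zeta_j=0$ and $k_j=1$. By the last assertion of Lemma 4.1, the functions $\hat F$ used below are smooth on $\{r>0\}$. The chain rule reads

$$
\nabla_\Gamma\hat F=\ell^{-1}\widehat{\partial F}\,e+\widehat{\partial_\lambda F}\cdot\nabla_\Gamma\lambda.\tag{4.3}
$$

Let $\gamma=1-\chi(r/\ell)$ and $\chi_\varepsilon=\chi(y/\varepsilon)$, and fix any parameter value $\lambda_*$. Define

$$
h=a\chi_\varepsilon\int_0^y\big(\gamma\hat g+(1-\gamma)\,g(X,\lambda_*)\big)\,dy',\qquad\psi=\varepsilon\ell\,\gamma\chi_\varepsilon\hat\Psi,\qquad H=a\ell r\,\gamma\chi_\varepsilon\hat\Xi,
$$

$$
\tilde z=\mathcal C(\psi e-hU_0)+\varrho^{-1}\nabla_\Gamma^\perp H.
$$

The field $\tilde z$ is smooth, solenoidal and supported in $\{y\le2\varepsilon\}$.

Before adding it to the target, we remove the dependence of the target's tangential motion on $y$. Otherwise that motion would shear the rolls. Since $U$ is solenoidal and tangent to $\Gamma$, we have $U=\mathcal C(yU_0+y^2A_1)$ in the collar, with $A_1$ smooth. Put

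$$
\tilde U=U-\mathcal C\big(\chi(y/2\varepsilon)\,y^2A_1\big),\qquad u=\tilde U+\tilde z,\qquad f=(u\cdot\nabla)u-\nu\Delta u+\nabla P.
$$

Then $\tilde U=\mathcal C(yU_0)$ for $y\le2\varepsilon$, and $|\nabla\tilde U|\le C$. Using $|U\cdot\nabla y|\lesssim y$, we get

$$
|\tilde U-U|+\big|(\tilde U\cdot\nabla)\tilde U-(U\cdot\nabla)U-\nu\Delta\tilde U\big|\lesssim\varepsilon\mathbf 1_{\{y\le4\varepsilon\}}+\nu.\tag{4.4}
$$

The rest of $f-w$ is $(\tilde z\cdot\nabla)\tilde U+\mathcal L\tilde z$, where $\mathcal L:=u\cdot\nabla-\nu\Delta$ acts on Cartesian components.

*Step 2: the sublayer $y\le\delta$.* Let $\bar\sigma=\gamma\hat\sigma+(1-\gamma)\sigma(\lambda_*)=1+O(\varepsilon^{1/16})$. In the sublayer,

$$
\varrho u=\frac y\delta\,\bar\sigma U_0-\frac{y^2}{2\delta}\operatorname{div}_\Gamma(\bar\sigma U_0)\,\partial_y.
$$

This gives $u=0$ on $\Gamma$, and the asserted value of $\partial_yu$. Derivatives of $\bar\sigma$ along $U_0$ are bounded, and any other tangential derivative costs at most a factor $1/\ell$. Since $\nu=\ell^2\le\delta$, we obtain

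$$
|u|+|f|+\delta|\nabla u|\le C\qquad(y\le\delta).\tag{4.5}
$$

*Step 3: sizes in $Q$.* Write $F\prec W$ if the following holds on $Q$. Apply to $F$, in any order, $j$ derivatives along fixed smooth fields on $\Gamma$, $l$ derivatives in $y$, and any number of derivatives along $U_0$. Then the result is

$$
O\big(W(\ell t^4)^{-j}(\varepsilon t^{11})^{-l}\big).
$$

We have $U_0\cdot e=0$, and $r\ge\ell$ on the support of $\gamma$. So (4.3) shows that $\gamma\hat F\prec t^q$ for $F\in S^q$, also after multiplication by a slow function.

Since $e^\perp=-U_0/r$, formula (4.3) also gives $\varrho\tilde z=-\vartheta U_0+v$, where

$$
\vartheta=h_y+a\gamma\chi_\varepsilon\widehat{\partial\Xi},\qquad v=\psi_ye+v_1+\operatorname{div}_\Gamma(hU_0-\psi e)\,\partial_y.
$$

The tangential field $v_1\prec a\ell$ collects the terms of $\nabla_\Gamma^\perp H$ in which the derivative falls on $r\gamma$ or on $\lambda$.

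The function $h$ contains no phases. By (4.2), $h\prec\varepsilon a$ and $|h|+|U_0\cdot\nabla_\Gamma h|\lesssim y$. Moreover $\psi\prec\varepsilon\ell t^8$. Using (4.2) again,

$$
\vartheta\prec at^{-5},\qquad v\prec\varepsilon t^4.\tag{4.6}
$$

In particular, $u$ is bounded.

*Step 4: the residual in $Q$.* In the coordinates $(s,y)$,

$$
\varrho\,u\cdot\nabla=\psi_y\,e\cdot\nabla_\Gamma-\operatorname{div}_\Gamma(\psi e)\,\partial_y+(1-\vartheta)U_0\cdot\nabla_\Gamma+v_1\cdot\nabla_\Gamma+O(y)\,\partial_y,
$$

$$
\Delta=\Delta_\Gamma+\partial_y^2+O(y)\nabla_\Gamma^2+O(1)\nabla.
$$

Let $\mathcal L_0=\psi_y\,e\cdot\nabla_\Gamma-\operatorname{div}_\Gamma(\psi e)\partial_y-\nu(\Delta_\Gamma+\partial_y^2)$. For $F\prec W$, the four terms of $\mathcal L_0F$ are bounded by multiples of $t^{-7}W$, $t^{-7}W$, $t^{-8}W$ and $\mu t^{-22}W$.

In $\mathcal L-\mathcal L_0$, the term $O(y)\partial_y$ contributes $y(\varepsilon t^{11})^{-1}W$. All other terms contribute $O(W)$, because $at^{-4}$, $yt^{-8}$, $\ell t^{-4}$ and $\nu/(\varepsilon t^{11})$ are bounded. Hence

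$$
|\mathcal L_0F|\lesssim t^{-8}W,\qquad|(\mathcal L-\mathcal L_0)F|\lesssim\Big(1+\frac\delta{\varepsilon t^{11}}\Big)W\lesssim t^{-3}W.\tag{4.7}
$$

It follows that $|\mathcal L(v/\varrho)|\lesssim\varepsilon t^{-4}$. Since $U_0/\varrho$ is a fixed smooth field of size $O(r)$,

$$
|\mathcal L(\vartheta U_0/\varrho)|\lesssim r|\mathcal L\vartheta|+|\vartheta|+\nu|\nabla\vartheta|\lesssim r|\mathcal L_0\vartheta|+at^{-5}+\mu t^{-16}.
$$

Here we used $a\delta/\varepsilon=\mu$. We claim that $r|\mathcal L_0\vartheta|\lesssim at^{-5}$. There are three cases.

- If $y\ge\varepsilon$, then $t\asymp1$, and (4.7) suffices.
- If $r\le2\ell$, then (4.7) gives $r|\mathcal L_0\vartheta|\lesssim\ell at^{-13}\le at^{-5}$.
- Otherwise $\gamma=\chi_\varepsilon=1$, so $\vartheta=a\hat\Theta$ and $\psi=\varepsilon\ell\hat\Psi$. By (4.3), $\mathcal L_0\vartheta$ is $a$ times the expression in (4.1), plus terms in which a tangential derivative falls on $\lambda$ or $e$. Those terms are $O((\ell/r)at^{-13})$. Thus $r|\mathcal L_0\vartheta|\lesssim a+\ell at^{-13}\lesssim at^{-5}$.

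Altogether,

$$
|\tilde z|+|\mathcal L\tilde z|\lesssim\varepsilon t^{-5}+\mu t^{-16}\le C\qquad\text{on }Q.\tag{4.8}
$$

*Step 5: integration.* We have $dy=\varepsilon\,dX$, $\int_0^2t^{-10}dX\le C$ and $\int_0^2\mu^2t^{-32}dX\lesssim X_0\le\varepsilon^2$. So (4.4), (4.5) and (4.8) give $|f|\le C$ and

$$
\|u-U\|^2+\|f-w\|^2\lesssim\delta+\varepsilon^3\lesssim\delta.
$$

For the gradient, (4.2) and (4.6) give $|\nabla v|\lesssim\varepsilon/\ell$ on $Q$. The oscillating part of $\vartheta$ is $\prec at^{-4}$, and $h_y$ contains no phases. Hence $|\nabla\vartheta|\lesssim at^{-8}/\ell$. Since $\int_0^2t^{-16}dX\lesssim\mu^{-5/16}\le\varepsilon^{-1}$, we conclude that

$$
\|\nabla u\|^2\lesssim\frac1\delta+\frac1{\varepsilon^2}+\frac{\varepsilon^3}{\delta^2}\lesssim\frac1\delta.\qquad\square
$$

## 5 The Oseen iteration and other targets

From now on $\beta=0$ and $\mathcal F_{\rm ad}=L^2$. The iteration of [17] is then the map $\mathcal M:(\bar u,\bar w)\mapsto(u,w)\in V^2$ defined by

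$$
(\bar u\cdot\nabla)u-\nu\Delta u+\nabla p=w,\qquad-\nu\Delta w-(\bar u\cdot\nabla)w+\nabla\pi=\alpha(u_d-u)-(\nabla\bar u)^\top\bar w.
$$

This is the optimality system of a strictly convex problem, so it is uniquely solvable. A fixed point of $\mathcal M$ is a critical point of $(\mathcal P)$, with control $f=w$.

**Proposition 5.1** *Let $\Omega$ be the unit disc with $u_d=(-x_2,x_1)$, or the periodic pipe with $u_d=(0,0,1)$. For every $\nu>0$, the first iterate $(u_*,w_*)=\mathcal M(0,0)$ is a fixed point of $\mathcal M$. For small $\nu$,*

$$
\frac{J(u_*,w_*)}{\mathfrak m}\asymp1\quad\text{in the disc},\qquad\qquad\frac{J(u_*,w_*)}{\mathfrak m}\asymp\nu^{-1/10}\quad\text{in the pipe}.
$$

*Proof.* The pair $(u_*,w_*)$ is the unique minimizer of $J$ subject to the Stokes equations, so it inherits the symmetries of the data. Hence $u_*$ and $w_*$ are radial functions times $u_d$. The fields $(u_*\cdot\nabla)u_*$, $(u_*\cdot\nabla)w_*$ and $(\nabla u_*)^\top w_*$ are then radial, hence gradients. So $(u_*,w_*)$ is a fixed point.

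Comparison with $U-K_D$ for $D=\nu^{1/2}$, regarded as a Stokes flow, gives $J(u_*,w_*)\lesssim\nu^{1/2}$. Since $u_*\cdot\nabla y=0$, Proposition 2.4 gives the reverse inequality. Now apply Theorems 2.1 and 2.2. $\square$

Thus even immediate convergence of the iteration says nothing about near-optimality in three dimensions. The identification of the fixed point with the global minimizer in [17, Remark 2.5] does need its smallness conditions.

The gain from the rolls is not confined to targets that solve the Euler equations. A laminar layer has wall stress of order $\nu^{1/2}$, so one might expect the minimal cost to differ from its inviscid value by $O(\nu^{1/2})$. This too is false in general. The next result rests on an increment formula of the type used in [16].

**Proposition 5.2** *Let (2.1a,b) hold with $n=3$, and let $w$ be the Helmholtz projection of $(U\cdot\nabla)U$. Assume*

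$$
\alpha>2\max|\nabla w|,\qquad u_d=U-\alpha^{-1}\big(\nabla w+(\nabla w)^\top\big)U,\qquad\int_\Gamma U\cdot w<0.
$$

*Then $(U,w)$ is the unique minimizer of $J$ among smooth forced Euler flows tangent to $\Gamma$. For small $\nu$,*

$$
\mathfrak m\le J(U,w)-c\,\nu^{2/5}.
$$

*Proof.* Let $u=U+z$ be smooth, solenoidal and tangent to $\Gamma$, and let it be driven by $f$ at a viscosity $\nu\ge0$. By the choice of $u_d$, the terms linear in $z$ cancel:

$$
J(u,f)-J(U,w)=\frac\alpha2\|z\|^2-b(z,w,z)+\frac12\|f-w\|^2-\nu(\Delta u,w).
$$

For $\nu=0$ this proves the first assertion. For $\nu>0$, use Proposition 4.3 with $\delta=\nu^{3/5}$. The first three terms are $O(\nu^{3/5})$, while

$$
-\nu(\Delta u,w)=\nu(\nabla u,\nabla w)+\nu\int_\Gamma\partial_yu\cdot w=\nu^{2/5}\Big(\int_\Gamma U\cdot w+o(1)\Big).\qquad\square
$$

**Remark 5.3** The hypotheses of Proposition 5.2 can be met in every bounded smooth domain, with arbitrarily small smooth targets.

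Take a solenoidal field $U_2\ne0$, supported in a small interior ball, with zero third component. Write the Helmholtz projection of its convective term as $(U_2\cdot\nabla)U_2+\nabla P_2$. Then $\nabla_\Gamma P_2\not\equiv0$. Otherwise $P_2$ would be constant outside the ball, by unique continuation. Testing with gradients of harmonic quadratic polynomials would then make $\int U_2\otimes U_2$ a multiple of the identity, which it is not.

Choose a solenoidal field $U_1$ with trace $-\nabla_\Gamma P_2$, supported away from the ball. For $U=\theta U_1+U_2$ with small $\theta>0$,

$$
\int_\Gamma U\cdot w=-\theta\int_\Gamma|\nabla_\Gamma P_2|^2+O(\theta^3)<0.
$$

Finally, multiply $U$ by a small positive constant.

**Remark 5.4** Some questions remain open. For planar targets with stagnation points on the wall, and for multiply connected planar domains, we have shown only $\nu^{3/5}\lesssim\mathfrak m\lesssim\nu^{1/2}$. Proposition 5.2 has no matching lower bound. We do not know whether $\nu^{-1/2}\mathfrak m$ in the plane, or $\nu^{-3/5}\mathfrak m$ in space, has a limit.

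## References

[1] C.J. Amick, On Leray's problem of steady Navier-Stokes flow past a body in the plane. Acta Math. 161 (1988), 71–130.

[2] G.K. Batchelor, On steady laminar flow with closed streamlines at large Reynolds number. J. Fluid Mech. 1 (1956), 177–190.

[3] F.H. Busse, On Howard's upper bound for heat transport by turbulent convection. J. Fluid Mech. 37 (1969), 457–477.

[4] C. De Lellis and L. Székelyhidi, Dissipative continuous Euler flows. Invent. Math. 193 (2013), 377–407.

[5] C.R. Doering and P. Constantin, Energy dissipation in shear driven turbulence. Phys. Rev. Lett. 69 (1992), 1648–1651.

[6] C.R. Doering and I. Tobasco, On the optimal design of wall-to-wall heat transport. Comm. Pure Appl. Math. 72 (2019), 2385–2448.

[7] T.D. Drivas, S. Iyer and T.T. Nguyen, The Feynman-Lagerstrom criterion for boundary layers. arXiv:2308.15447.

[8] F. Fuica and N. Jork, Error estimates for an unregularized optimal control problem for the stationary Navier-Stokes equations. arXiv:2605.01633.

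[9] D. Gilbarg and H.F. Weinberger, Asymptotic properties of steady plane solutions of the Navier-Stokes equations with bounded Dirichlet integral. Ann. Scuola Norm. Sup. Pisa 5 (1978), 381–404.

[10] M.D. Gunzburger, L. Hou and T.P. Svobodny, Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with distributed and Neumann controls. Math. Comp. 57 (1991), 123–151.

[11] T. Kato, Remarks on zero viscosity limit for nonstationary Navier-Stokes flows with boundary. In: Seminar on Nonlinear Partial Differential Equations, Springer, 1984, 85–98.

[12] M.V. Korobkov, K. Pileckas and R. Russo, Solution of Leray's problem for stationary Navier-Stokes equations in plane and axially symmetric spatial domains. Ann. of Math. 181 (2015), 769–807.

[13] A. Kumar, Three dimensional branching pipe flows for optimal scalar transport between walls. arXiv:2205.03367.

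[14] S. Leveque and J.W. Pearson, Parameter-robust preconditioning for Oseen iteration applied to stationary and instationary Navier-Stokes control. SIAM J. Sci. Comput. 44 (2022), B694–B722.

[15] Y. Maekawa and A. Mazzucato, The inviscid limit and boundary layers for Navier-Stokes flows. arXiv:1610.05372.

[16] J. Málek and T. Roubíček, Optimization of steady flows for incompressible viscous fluids. In: Applied Nonlinear Analysis, Plenum, 1999, 355–372.

[17] M. Pošta and T. Roubíček, Optimal control of Navier-Stokes equations by Oseen approximation. Preprint no. 2007-013; Comput. Math. Appl. 53 (2007), 569–581.

[18] G.I. Taylor, Dispersion of soluble matter in solvent flowing slowly through a tube. Proc. Roy. Soc. London A 219 (1953), 186–203.

[19] R. Temam, Navier-Stokes Equations: Theory and Numerical Analysis. North-Holland, 1977.

[20] I. Tobasco and C.R. Doering, Optimal wall-to-wall transport by incompressible flows. Phys. Rev. Lett. 118 (2017), 264502.

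[21] A.F. Vasseur and J. Yang, Boundary vorticity estimates for Navier-Stokes and application to the inviscid limit. arXiv:2110.02426.

[22] Z. Yoshida and Y. Giga, Remarks on spectra of operator rot. Math. Z. 204 (1990), 235–245.
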